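\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}_z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}

\begin{document}

\title{Exactly unbiased and strictly positive naive estimator of mean squared error for EBLUP in small-area estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the Fay--Herriot model, the mean squared error (MSE) of an empirical best linear unbiased predictor (EBLUP) is usually estimated by inserting an estimate of the model variance into a fixed formula. Hirose (2016) showed that a range of such formulas, including the naive one, become second-order unbiased and strictly positive when the variance estimator is matched to the formula. We show that the matching can remove the bias entirely. For unequal sampling variances, general covariates and every sufficiently large number of areas, we construct a variance estimator under which the prescribed formula is strictly positive and exactly unbiased for the MSE of the resulting EBLUP. This holds at every value of the model variance, zero included, and the EBLUP remains second-order efficient. Exactness is proved for each area whose sampling variance exceeds those of $p+1$ other areas by a fixed margin, where $p$ is the number of covariates. For all other areas the bias is exponentially small, uniformly in the model variance, and we show that exactness can be impossible for the most precisely sampled area. For equal sampling variances, a simple exact solution exists as soon as there are more than $p+4$ areas.
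\end{abstract}

{\bf Keywords}: Adjusted maximum-likelihood method; Exact unbiasedness; Fay--Herriot model; Mean squared error; Stein's identity.

\section{Introduction}
Estimates for small areas are commonly obtained as empirical best linear unbiased predictors (EBLUPs), and are published with an estimate of their mean squared error (MSE). Such an estimate should be positive, stable and unbiased. The naive estimator, which is the known-variance MSE evaluated at an estimate of the model variance $A$, has the first two properties. With standard estimators of $A$, however, its bias is of order $m^{-1}$, where $m$ is the number of areas (Kackar and Harville, 1984). Additive corrections reduce the bias to $o(m^{-1})$ (Prasad and Rao, 1990; Datta and Lahiri, 2000; Das et al., 2004). This second-order unbiasedness is still the benchmark in the review of Rao and Rao (2026).

Several methods reconcile bias correction with positivity. Hall and Maiti (2006) use a double bootstrap, and Lahiri et al.\ (2007) tilt the parameter estimate before it is plugged in. The work closest to ours is Hirose (2016); see also Hirose and Lahiri (2018) and Hirose (2019). Building on the adjusted likelihoods of Li and Lahiri (2010) and Yoshimori and Lahiri (2014), it fixes the MSE formula first and then chooses one estimator of $A$ for both the EBLUP and the formula. All these guarantees are polynomial in $1/m$ and concern a fixed $A>0$. Exactly unbiased estimators are available from the identity of Stein (1981), as in Datta et al.\ (2011), but they are unstable and often negative (Rao et al., 2018).

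Can a prescribed positive formula, such as the naive one, be made exactly unbiased with no loss of second-order efficiency? Section 3 shows that it can, under one condition on the sampling variances, and that the bias can always be made exponentially small uniformly over $A\ge0$. Section 4 treats the naive estimator, gives a simple solution for balanced designs, and proves two impossibility results. Conditions and proofs are collected in the appendix.

\section{MSE of EBLUP and its estimation under the Fay--Herriot model}
The model of Fay and Herriot (1979) is
\[
y_i\mid\theta_i\stackrel{ind}{\sim}N(\theta_i,D_i),\qquad
\theta_i\stackrel{ind}{\sim}N(x_i'\beta,A),\qquad i=1,\dots,m,
\]
with known $D_i>0$ and unknown $\beta\in\mathbb R^p$ and $A\ge0$. Let $X=(x_1,\dots,x_m)'$, $H=X(X'X)^{-1}X'=(h_{ij})$ and $D={\rm diag}(D_1,\dots,D_m)$. For $a\ge0$ put $V_a=aI+D$ and $P_a=V_a^{-1}-V_a^{-1}X(X'V_a^{-1}X)^{-1}X'V_a^{-1}$. When $A=a$, the best linear unbiased predictor and its MSE are
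\[
\hat\theta_i(a)=y_i-D_i(P_ay)_i,\qquad g_{1i}(a)+g_{2i}(a)=D_i-D_i^2(P_a)_{ii}.
\]
Here and below,
\[
g_{1i}(a)=\frac{aD_i}{a+D_i},\quad
g_{2i}(a)=\frac{D_i^2\,x_i'(X'V_a^{-1}X)^{-1}x_i}{(a+D_i)^2},\quad
g_{3i}(a)=\frac{2D_i^2}{(a+D_i)^3\tr V_a^{-2}}.
\]
An estimator $\hat A$ is translation invariant if $\hat A(y+X\beta)=\hat A(y)$ for all $\beta$. It yields the EBLUP $\hat\theta_i(\hat A)$, whose exact MSE we denote by
\[
MSE_i[\hat A]=E[\{\hat\theta_i(\hat A)-\theta_i\}^2].
\]

For a given function $c_i$, Hirose (2016) considers the MSE estimator
\begin{equation}\label{form}
\hat M_i(\hat A)=g_{1i}(\hat A)+g_{2i}(\hat A)+c_i(\hat A)g_{3i}(\hat A).
\end{equation}
There $\hat A$ maximizes the residual likelihood multiplied by a data-free factor $\tilde L_i$ with
\begin{equation}\label{adj}
\partial\log\tilde L_i(A)/\partial A=\{2-c_i(A)\}/(A+D_i)+o(1).
\end{equation}
Suppose that $0\le c_i\le2$ and $(A+D_i)\,\partial c_i/\partial A-c_i+2\ge0$. Theorem 1 of that paper gives strict positivity and, for fixed $A>0$,
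\[
MSE_i[\hat A]=g_{1i}(A)+g_{2i}(A)+g_{3i}(A)+o(m^{-1}),\qquad
E[\hat M_i(\hat A)]=MSE_i[\hat A]+o(m^{-1}).
\]
The first expansion is the one attained by residual maximum likelihood, and we call it second-order efficiency. Our aim is to keep it while eliminating the remainder in the second.

\section{General functional form with exact unbiasedness and strict positivity}
Fix any $\Delta>0$. We say that area $i$ satisfies {\it Condition S} if at least $p+1$ areas $j$ have $D_j\le D_i-\Delta$. Conditions R1--R3 and C are stated in Appendix A. Condition C asks only for smoothness and boundedness of $c_i$, and it admits every constant.

\begin{thm}\label{main}
Assume R1--R3 and C. There are constants $m_0$ and $\alpha_0>0$ such that, for every $m\ge m_0$ and every area $i$, some nonrandomized translation-invariant estimator $\hat A_i$ has the following properties.
\begin{description}
\item[(i)] $MSE_i[\hat A_i]=g_{1i}(A)+g_{2i}(A)+g_{3i}(A)+o(m^{-1})$ for $A>0$. Moreover,
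\[
\sup_{A\ge0}\big|MSE_i[\hat A_i]-g_{1i}(A)-g_{2i}(A)\big|\to0.
\]
\item[(ii)] If area $i$ satisfies Condition S, then
\begin{equation}\label{exact}
E[\hat M_i(\hat A_i)]=MSE_i[\hat A_i]\quad\text{for all }\beta\in\mathbb R^p\text{ and }A\ge0.
\end{equation}
For every area, $\sup_{A\ge0}|E[\hat M_i(\hat A_i)]-MSE_i[\hat A_i]|\le e^{-\alpha_0m}$.
\item[(iii)] $0<\hat A_i<\infty$ and $\hat M_i(\hat A_i)>0$ for every $y$.
\item[(iv)] For $A>0$,
\[
E[\hat A_i-A]=\frac{2\{2-c_i(A)\}}{(A+D_i)\tr V_A^{-2}}+o(m^{-1}),\qquad
E[(\hat A_i-A)^2]=\frac{2}{\tr V_A^{-2}}+o(m^{-1}).
\]
\item[(v)] $\sup_{A\ge0}|E[\hat\theta_i(\hat A_i)-\theta_i]|=O(m^{-q})$ for every $q$.
\end{description}
All bounds are uniform in $i$. The $o(m^{-1})$ terms are uniform over compact subsets of $0<A<\infty$.
\end{thm}

The moments in (iv) are those of the adjusted maximum-likelihood estimator defined by (\ref{adj}). They imply that $\hat M_i(\hat A_i)$ has variance $O(m^{-1})$, so exactness does not cost stability.

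The proof is in Appendix B, and its plan is as follows. When the other areas indicate a clearly positive $A$, the estimator $\hat A_i$ is a small correction of an efficient moment estimator. When they indicate a value near or below zero, truncation would make (\ref{form}) too large on average. We then let $\hat A_i$ increase with the size of the residual of area $i$, in the spirit of the limited translation rules of Efron and Morris (1972). Repeated use of the equation of Stein (1972), followed by the solution of a singular differential equation, expresses the remaining bias as the mean of a very small {\it nonnegative} statistic. A final perturbation of the predictor, whose linear effect cancels by symmetry, uses up this surplus exactly. The device of first securing a strict inequality and then closing the gap with a quadratic term recalls Nash (1954).

\begin{Remark}
The final perturbation makes $\hat A_i$ slightly asymmetric under $y\mapsto-y$, which is why (v) is a bound. Let $\varepsilon$ be an independent fair sign. By symmetry, $\hat A_i(\varepsilon y)$ also satisfies (i)--(iv), and its EBLUP is exactly unbiased.
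\end{Remark}

\section{Exactly unbiased naive MSE estimator}
The choice $c_i=0$ in Theorem \ref{main} gives the following.

\begin{col}
Under R1--R3 and for all large $m$, each area satisfying Condition S has a second-order efficient EBLUP $\hat\theta_i(\hat A_i)$ for whose MSE the naive estimator $g_{1i}(\hat A_i)+g_{2i}(\hat A_i)$ is strictly positive and exactly unbiased.
\end{col}

Condition S excludes the balanced case $D_1=\dots=D_m=d$, but that case has a much simpler solution. Assume $h_{ii}<1$ and put
\[
k=m-p,\qquad S=y'(I-H)y,\qquad U_i=\frac{k\,\{(I-H)y\}_i^2}{(1-h_{ii})S}.
\]

\begin{thm}\label{bal}
Let $D_1=\dots=D_m=d$, $c_i=0$ and $m>p+4$. There are numbers $0<A_-<A_+<\infty$ and $S_0\le kd(1+Ck^{-1/2})$, with $C$ absolute, and a function $u(\cdot)$, such that
\[
\hat A_i=\begin{cases}
S/(k-4)-d,& S>S_0,\\
A_-,& S\le S_0,\ U_i\le u(S),\\
A_+,& \text{otherwise}
\end{cases}
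\]
is strictly positive and satisfies (\ref{exact}). Its EBLUP is unbiased and, under R1--R3, second-order efficient.
\end{thm}

The first line is the estimator obtained from Hirose's factor $(A+d)^2$, so only small values of $S$ need a change. The next theorem shows that the change must involve more than $S$. It also shows that Condition S cannot simply be deleted from Theorem \ref{main}.

\begin{thm}\label{imp}
Let $c_i\ge0$ be bounded, let $h_{ii}<1$, and let $\hat A$ be translation invariant with values in $[0,\infty)$. In each of the following cases, $E[\hat M_i(\hat A)]=MSE_i[\hat A]$ cannot hold on any nondegenerate interval of values of $A$.
\begin{description}
\item[(i)] The design is balanced and $\hat A$ is a function of $S$. This covers the maximizers of the residual likelihood times any data-free factor.
\item[(ii)] $D_i<D_j$ for all $j\ne i$, and either $x_i=0$ or the $D_j$ with $j\ne i$ are all equal.
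\end{description}
\end{thm}

Theorems \ref{bal} and \ref{imp} are proved in Appendix C.

\section{Conclusion}
Matching the variance estimator to a prescribed MSE formula can achieve exact unbiasedness on the whole parameter space, together with strict positivity and second-order efficiency. The ingredient that adjusted likelihoods lack is a dependence on the area's own residual when the estimated variance is small.

Theorem \ref{main} is an existence result. Its threshold $m_0$ has not been evaluated and may be large, and no numerical performance is claimed. Theorem \ref{bal} has an explicit threshold and requires only the solution of a scalar differential equation. For areas that fail Condition S and are covered by neither Theorem \ref{bal} nor Theorem \ref{imp}(ii), we do not know whether the exponentially small bias can be removed.

\appendix
\section{Conditions}
\begin{description}
\item[R1] ${\rm rank}(X)=p$ is fixed.
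\item[R2] $\max_ih_{ii}=O(m^{-1})$.
\item[R3] $0<D_L\le D_i\le D_U<\infty$ for all $i$, with $D_L$ and $D_U$ fixed.
\item[C] $c_i$ is smooth on $[0,\infty)$, and $|\partial_a^lc_i(a)|\le C_l(1+a)^{-l}$ for all $l\ge0$, with $C_l$ free of $i$ and $m$.
\end{description}

\section{Proof of Theorem \ref{main}}
We fix an integer $N\ge3$ and set
\[
n=m-p-1,\qquad \eta=1/N,\qquad \epsilon=n^{-N+1/2},\qquad \tau_0=\min\{1/6,\ \Delta/(12D_U)\}.
\]
At the very end, $N$ will grow slowly with $m$. Constants $C$ may depend on $N$, $\Delta$ and the constants in Appendix A, but not on $m$ or $i$. Throughout, $m$ is sufficiently large. We let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

\subsection{Canonical form}
Let $k_0=(I-H)e_i/\sqrt{1-h_{ii}}$, where $e_i$ is the $i$th unit vector. Let the columns of $K_1$ be an orthonormal basis of $\{v:X'v=0,\ v_i=0\}$, chosen so that
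\[
K_1'DK_1=\Lambda={\rm diag}(d_1,\dots,d_n),\qquad D_L\le d_1\le\dots\le d_n\le D_U.
\]
Put
\[
w=k_0'y,\quad z=K_1'y,\quad \xi=z/\sqrt n,\quad s=(1+|\xi|^2)^{1/2},\quad
\sigma=k_0'Dk_0,\quad \rho=\sqrt n\,K_1'Dk_0.
\]
Then $(w,z)$ is centered normal, with ${\rm Var}(w)=A+\sigma$, ${\rm Var}(z)=AI+\Lambda$ and ${\rm Cov}(z,w)=\rho/\sqrt n$. Since $\sum_{j\ne i}k_{0j}^2=h_{ii}$ and $K_1'k_0=0$, subtracting $D_iI$ from $D$ gives $|\sigma-D_i|\le C/n$ and $|\rho|\le C$. Under Condition S, some unit vector orthogonal to the columns of $X$ is supported on the $p+1$ areas in question. Hence $d_1\le D_i-\Delta\le\sigma-\Delta/2$ in that case.

With $K=(k_0,K_1)$ we have $P_a=K(K'V_aK)^{-1}K'$. Block inversion gives $(P_a)_{ii}=(1-h_{ii})b_a$ and $(P_ay)_i=\sqrt{1-h_{ii}}\,\psi_a$, where
\[
1/b_a=a+\sigma-n^{-1}\rho'(aI+\Lambda)^{-1}\rho,\qquad
\nu_a=\rho'(aI+\Lambda)^{-1}\xi,\qquad \psi_a=b_a(w-\nu_a).
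\]
Note that $w\mid z\sim N(\nu_A,1/b_A)$.

The map $a\mapsto1/b_a$ is increasing. Each $b\in(0,1/\sigma]$ equals $b_a$ for a unique $a=a(b)$, and $0\le a(b)-(1/b-\sigma)\le C/n$. We therefore describe an estimator by a function $b(w,\xi)$, and write
\[
\nu(b)=\nu_{a(b)},\qquad \psi(b)=b\{w-\nu(b)\},\qquad
\kappa(b)=b-\frac{(c_ig_{3i})(a(b))}{D_i^2(1-h_{ii})}.
\]
The error $\hat\theta_i(A)-\theta_i$ is uncorrelated with $(w,z)$, and hence independent of it. Thus, for $\hat A=a(b)$,
\begin{equation}\label{mse}
MSE_i[\hat A]=g_{1i}(A)+g_{2i}(A)+D_i^2(1-h_{ii})E[\{\psi(b)-\psi_A\}^2].
\end{equation}
Since $\hat M_i(\hat A)=D_i-D_i^2(1-h_{ii})\kappa(b)$ and $E[\psi_A^2]=b_A$, we obtain
\begin{equation}\label{bias}
E[\hat M_i(\hat A)]-MSE_i[\hat A]=D_i^2(1-h_{ii})\cB(b),\qquad
\cB(b)=E[2\psi_A\psi(b)-\psi(b)^2-\kappa(b)].
\end{equation}
Suppose that $b$ is locally Lipschitz in $w$ with a polynomially bounded derivative. Integration by parts, conditionally on $z$, then gives
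\begin{equation}\label{Phi}
\cB(b)=E[\Phi(b)],\qquad \Phi(b)=2\partial_w\{\psi(b)\}-\psi(b)^2-\kappa(b).
\end{equation}
No derivative in $\xi$ occurs in $\Phi$.

We need two statistics. The first controls $\nu$. Put $R=(D_UI-\Lambda)/(D_U-D_L/2)$, whose norm is bounded away from $1$, and
\[
Q=\sum_{j\ge0}(\rho'R^j\xi)^2=\xi'M_0\xi .
\]
The matrix $M_0$ is nonnegative definite with $\tr M_0\le C$. The series
$\nu_a=\sum_j(D_U-D_L/2)^j(a+D_U)^{-j-1}\rho'R^j\xi$
gives $|\partial_a^l\nu_a|\le l!\sqrt Q\,(a+D_L/2)^{-l-1}$. Also $|\partial_b^la(b)|\le C_lb^{-1-l}$ and $|\partial_a^l(c_ig_{3i})|\le C_ln^{-1}(1+a)^{-1-l}$. Therefore
\begin{equation}\label{nk}
|\partial_b^l\nu(b)|\le C_l\sqrt Q\,b^{1-l},\qquad
|\partial_b^l\{\kappa(b)-b\}|\le C_ln^{-1}b^{1-l}\qquad(l\ge0).
\end{equation}

The second statistic estimates $A$. Let $\bar d=n^{-1}\tr\Lambda$. Let $\phi\ge-D_L/2$ be a fixed smooth nondecreasing function with $\phi(a)=a$ for $a\ge0$. Define
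\[
\omega_j(x)=\frac{n\{\phi(x-\bar d)+d_j\}^{-2}}{\sum_l\{\phi(x-\bar d)+d_l\}^{-2}},\qquad
\Omega={\rm diag}\{\omega_j(|\xi|^2)\},
\]
\[
t=\xi'\Omega\xi-n^{-1}\tr(\Lambda\Omega),\qquad T=t+\sigma,\qquad \tau=T/\sigma .
\]
We have $\tr\Omega=n$, $\omega_j\ge1/C$ and $|\partial_x^l\omega_j|\le C_l(1+x)^{-l}$. Consequently $T/s^2$ is bounded above and away from zero on $\{\tau\ge\tau_0\}$, and $|\xi|$ is bounded wherever $\tau$ is bounded above. Where $T>0$, we write $\langle F\rangle(\xi)$ for the integral of $F(w,\xi)$ over $w$ against the $N(0,T)$ density.

\subsection{Four lemmas}
Let $\cS^{k,q}$ be the class of smooth functions $F(w,\xi)$, indexed by $m$ and $i$ and free of $A$, such that for every $j,l\ge0$ and all large $m$,
\[
\|\partial_w^l\nabla_\xi^jF\|\le C_{j,l}\,s^{k-j-l}(1+|w|/s)^q .
\]
The norm is that of a $j$-linear form on Euclidean space. Indices add under multiplication. For example, $w\in\cS^{1,1}$, $s^k\in\cS^{k,0}$ and $t,Q\in\cS^{2,0}$. For fixed $N$ only finitely many derivatives will be used, so a single threshold for $m$ suffices.

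Put $\cS^k=\cS^{k,2}$, and let $\cS_-$ consist of the members of $\cS^{-2}$ that vanish on $\{\tau\ge3\tau_0\}$. We write $F\sim G$ if $E[F]=E[G]$ for every $A\ge0$. The words even and odd refer to the map $(w,\xi)\mapsto(-w,-\xi)$. This map preserves the distribution, so each function is equivalent to its even part.

\begin{lem}\label{L1}
For $F\in\cS^k$ there are $F_1,F_2,F_3\in\cS^{k+2}$ such that, for all $A\ge0$,
\[
A\,E[F]=E[F_1]=E[tF+n^{-1}F_2],\qquad E[QF]=n^{-1}E[F_3].
\]
\end{lem}

\begin{proof}
For an $\mathbb R^n$-valued function $\mathbf f$, Gaussian integration by parts gives
\begin{equation}\label{stein}
A\,E[\dv\mathbf f]=E[z'\mathbf f-\dv(\Lambda\mathbf f)-n^{-1/2}\rho'\partial_w\mathbf f].
\end{equation}
Let $\mathbf f=GMz/n$, where $G$ is scalar and $M$ is a matrix function of $|\xi|^2$ with derivative $\dot M$. Then $z'\mathbf f=G\,\xi'M\xi$ and $n^{-1/2}\rho'\mathbf f=n^{-1}G\,\rho'M\xi$, and
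\begin{equation}\label{div}
\dv\mathbf f=n^{-1}\{G\tr M+2G\,\xi'\dot M\xi+(M\xi)'\nabla_\xi G\}.
\end{equation}
The same formula with $\Lambda M$ in place of $M$ gives $\dv(\Lambda\mathbf f)$.

First take $M=I$ and $G=n\int_0^1F(w,\lambda\xi)\lambda^{n-1}d\lambda$, for which $\dv\mathbf f=F$. Since $\lambda s(\xi)\le s(\lambda\xi)\le s(\xi)$, the function $F(w,\lambda\xi)$ obeys the bounds of $\cS^k$ up to a factor $\lambda^{-|k|-l-2}$. Hence $G\in\cS^k$, and (\ref{stein}) provides $F_1$.

Next take $M=\Omega$ and $G=F$. Then (\ref{stein}) reads $A\,E[F+n^{-1}G_1]=E[tF+n^{-1}G_2]$ with $G_1,G_2\in\cS^k$. Applying the first assertion to $G_1$ provides $F_2$.

Finally take $M=M_0$ and $G=F$. Since $\tr M_0$ and $\tr(\Lambda M_0)$ are bounded, (\ref{stein}) reads $n^{-1}A\,E[G_3]=E[QF+n^{-1}G_4]$ with $G_3,G_4\in\cS^k$. The first assertion now provides $F_3$.
\end{proof}

\begin{lem}\label{L2}
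Fix $\gamma>0$. Let $F\in\cS^{-2}$ satisfy $\langle F\rangle=0$ on $\{\tau\ge2\tau_0,\ Q\le2\gamma s^2\}$. Then $F\sim n^{-1}F_1+F^-$ for some even $F_1\in\cS^{-2}$ and $F^-\in\cS_-$.
\end{lem}

\begin{proof}
Let $\chi_1=\chi(\tau/\tau_0-2)$ and $\chi_2=\chi(2-Q/(\gamma s^2))$. Both belong to $\cS^{0,0}$. We split $F$ into three pieces.

The piece $(1-\chi_1)F$ lies in $\cS_-$. The piece $\chi_1(1-\chi_2)F$ vanishes unless $Q>\gamma s^2$. It is therefore $Q$ times a member of $\cS^{-4}$, and Lemma \ref{L1} applies to it.

The remaining piece $F_0=\chi_1\chi_2F$ has $\langle F_0\rangle=0$. The equation $T\partial_wG-wG=F_0$ is thus solved by
\[
G=-\frac1T\int_0^\infty F_0(w+x,\xi)e^{-(wx+x^2/2)/T}dx
=\frac1T\int_0^\infty F_0(w-x,\xi)e^{-(-wx+x^2/2)/T}dx,
\]
with $G=0$ where $\chi_1=0$. We use the first expression for $w\ge0$ and the second for $w\le0$. Each $w$-derivative of the exponential produces a factor $\pm x/T$. Its $\xi$-derivatives of order $j$ produce $O(s^{-j})$ times a polynomial in the exponent, which is absorbed by half of the exponential. Since $T$ is comparable to $s^2$, it follows that $G\in\cS^{-3}$. Now
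\[
E[wG]=(A+\sigma)E[\partial_wG]+n^{-1}E[\rho'\nabla_\xi G].
\]
Hence $E[F_0]=E[t\,\partial_wG]-A\,E[\partial_wG]-n^{-1}E[\rho'\nabla_\xi G]$. Apply Lemma \ref{L1} to $\partial_wG\in\cS^{-4}$, and take even parts.
\end{proof}

The next lemma is the only place where Condition S is used.

\begin{lem}\label{L3}
Under Condition S, each $F^-\in\cS_-$ satisfies $F^-\sim n^{-N}F$ for a smooth even $F$ that vanishes on $\{\tau\ge3\tau_0\}$ and has $|F|+|\partial_wF|\le C(1+w^2)$.
\end{lem}

\begin{proof}
On $\{\tau\le3\tau_0\}$ the norm $|\xi|$ is bounded, and $\lambda:=-(t+d_1)=\sigma-d_1-T$ lies in $[\Delta/4,C]$. Let $\cT$ be the class of smooth functions $F(w,x,\xi)$, $x\in\mathbb R$, that vanish on $\{\tau\ge3\tau_0\}$ and whose derivatives of each order, including order zero, are $O(1+w^2)$. We regard them as statistics by setting $x=z_1$. The derivative in $z_1$ is then $\partial_1=\partial_x+n^{-1/2}\partial_{\xi_1}$. Since $\cS_-\subset\cT$, it suffices to show that each $F\in\cT$ is equivalent to a member of $n^{-1/2}\cT$, and to apply this $2N$ times.

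The equation $\lambda\partial_xG+xG=F$ is solved by
\[
G=\lambda^{-1}\int_0^xF(w,x-v,\xi)\,e^{-v(2x-v)/(2\lambda)}dv .
\]
On the range of integration, $v(2x-v)\ge vx\ge v^2$. Differentiation therefore shows that $G\in\cT$. The equation then gives $xG\in\cT$, so $x$ times any partial derivative of $G$ is also in $\cT$.

Let $\mathbf g=G\,\Omega z/n$ and $\mathbf f=\partial_1\mathbf g-e_1\dv\mathbf g$. As $\dv\mathbf f=0$, identity (\ref{stein}) shows that the following statistic has mean zero for every $A$:
\begin{multline*}
\partial_1\{z'\mathbf g-\dv(\Lambda\mathbf g)+d_1\dv\mathbf g-n^{-1/2}\rho'\partial_w\mathbf g\}\\
-e_1'\mathbf g-z_1\dv\mathbf g+n^{-1/2}\rho_1\partial_w\dv\mathbf g .
\end{multline*}
Formula (\ref{div}) holds here with the extra term $n^{-1/2}(M\xi)_1\partial_xG$. Hence, modulo $n^{-1/2}\cT$,
\[
\dv\mathbf g\equiv G,\qquad z_1\dv\mathbf g\equiv xG,\qquad
\dv(\Lambda\mathbf g)\equiv n^{-1}\tr(\Lambda\Omega)G .
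\]
The term $e_1'\mathbf g$ and the terms containing $\rho$ lie in $n^{-1/2}\cT$. The statistic is thus congruent to $(t+d_1)\partial_xG-xG=-F$, as required.
\end{proof}

\begin{lem}\label{L4}
Let $Z\sim N(0,1)$. There is a smooth function $\pi(\tau,Z)$ on $[\tau_0,\infty)\times\mathbb R$ that is bounded above and away from zero, even in $Z$, free of $Z$ for $|Z|\ge C$, and equal to $1$ for $\tau\ge1+4\eta$, such that
\[
\pi\le\tau/(1+\eta),\qquad E[\pi(2Z^2-1)]=E[\pi^2Z^2].
\]
It can be chosen so that $\sup_{\tau\ge1}|E[\pi]-1|\to0$ as $\eta\to0$.
\end{lem}

\begin{proof}
For a function $0\le f\le1$ put $\Gamma(f)=E[f(2Z^2-1)]/E[f^2Z^2]$. Then $\pi=\Gamma(f)f$ satisfies the required identity. For the indicator of $[-l,l]$, the value of $\Gamma$ is
\[
\Gamma_0(l)=2-1/E[Z^2\mid|Z|\le l].
\]
This function has a positive derivative and maps $(0,\infty)$ onto $(-\infty,1)$. Also, $\Gamma(f)\to1$ as $l\to\infty$, uniformly over those $f$ that equal $1$ on $[-l,l]$.

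Choose a smooth nondecreasing $l(\tau)$ with $\Gamma_0(l(\tau))=\tau/(1+3\eta)$ for $\tau\le1+2\eta$, and $l(\tau)=l_1$ for $\tau\ge1+3\eta$. Here $l_1$ is so large that $|\Gamma(f)-1|\le\eta/2$ whenever $f=1$ on $[-l_1,l_1]$. Set
\[
f=1-(1-\varepsilon)\,\chi\{(1+4\eta-\tau)/\eta\}\,\chi\{(|Z|-l(\tau))/\varepsilon\}.
\]
On $[\tau_0,1+3\eta]$ we have $0<\Gamma_0(l(\tau))<\tau/(1+\eta)$, and $\Gamma(f)\to\Gamma_0(l(\tau))$ uniformly as $\varepsilon\to0$. Fix $\varepsilon>0$ so small that $\Gamma(f)$ obeys the same strict inequalities. For $\tau\ge1+3\eta$ we have $\Gamma(f)\le1+\eta/2\le\tau/(1+\eta)$. The last assertion holds because $l(1)\to\infty$ as $\eta\to0$.
\end{proof}

\subsection{Construction of the estimator}
{\bf Step 1: an approximate solution with a small surplus.}
For a constant $\gamma>0$ to be chosen, put
\[
\mathcal U=\{\tau>\tau_0,\ Q<3\gamma s^2\},\qquad
\zeta=\chi(\tau/\tau_0-1)\,\chi(3-Q/(\gamma s^2)).
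\]
The function $\zeta$ vanishes off $\mathcal U$ and equals $1$ on the set in Lemma \ref{L2}. For $|\lambda-1|\le\eta/4$ define
\[
b[\lambda]=\zeta\,\frac{\lambda\,\pi(\tau,w/\sqrt T)}{T}+\frac{1-\zeta}{2\sigma s^2}.
\]
Then $b[\lambda]\in\cS^{-2,0}$ and $b[\lambda]\le1/\{\sigma(1+\eta/2)\}$. There is a constant $C_1$, free of $\gamma$, such that $s^2b[\lambda]$ lies in the interval
\[
I_\xi=[1/C_1,\ \min(C_1,s^2/\sigma)]
\]
at a distance at least $1/C$ from its ends. By (\ref{nk}) and the linearity of $\nu(b)$ in $\xi$, we have $\psi(b[\lambda])\in\cS^{-1,1}$. Hence $\Phi(b[\lambda])$ and its $\lambda$-derivatives belong to $\cS^{-2}$.

For fixed $\xi$ we use the rescaled quantities
\[
u=w/s,\quad r=s^2b,\quad \mu(r)=sb\,\nu(b),\quad \tilde\kappa(r)=s^2\kappa(b),\quad
\Psi(r,u)=ru-\mu(r)=s\psi(b).
\]
From here on, a prime on a scalar function denotes its derivative. By (\ref{nk}), on $I_\xi$ the function $\mu$ and its derivatives are $O(\sqrt Q/s^3)$, while $\tilde\kappa(r)-r$ and its derivatives are $O(1/n)$. Fix a constant $L\ge1$ such that, on every $I_\xi$,
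\begin{equation}\label{L}
|\mu'|\le L/2,\qquad 4|\tilde\kappa''|/L^2+8|\tilde\kappa'\mu''|/L^3\le1 .
\end{equation}
Put $\varrho(u)=u^2\chi(|u|/L-1)$, so that $s^{-2}\varrho(w/s)\in\cS^{-2}$.

On $\mathcal U$ let $J(\lambda,\xi)=T\langle\Phi(\lambda\pi/T)\rangle$. Integration by parts, Lemma \ref{L4} and (\ref{nk}) give
\[
J(\lambda,\xi)=\lambda(1-\lambda)E[\pi^2Z^2]+O(\sqrt Q/s+1/n).
\]
The remainder obeys the same bound after differentiation in $\lambda$, with constants free of $\gamma$. We now fix $\gamma$ so small that two properties hold.
\begin{description}
\item[(a)] On $\mathcal U$ we have $\partial_\lambda J\le-1/C$, and $J(\cdot,\xi)$ has a zero $\lambda_1(\xi)$ with $|\lambda_1-1|\le C(\sqrt Q/s+1/n)\le\eta/8$.
\item[(b)] $\sup_{I_\xi}|\mu''|\cdot\sup_u|\partial_u(s^2b[\lambda])|\le1/10$ for all $\xi$ and $\lambda$.
\end{description}
Property (b) is attainable because the second factor is bounded independently of $\gamma$ and vanishes off $\mathcal U$, while the first is $O(\sqrt\gamma)$ on $\mathcal U$. The function $\lambda_1$ is even. By implicit differentiation, it obeys the bounds of $\cS^{0,0}$ on $\mathcal U$.

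We claim that for $j=1,\dots,N$ there are even functions $\lambda_j(\xi)$, $F_j\in\cS^{-2}$ and $F_j^-\in\cS_-$, with $\lambda_j-\lambda_1\in n^{-1}\cS^{0,0}$ on $\mathcal U$, such that
\begin{equation}\label{ind}
\Phi(b[\lambda_j])\sim\epsilon s^{-2}\varrho(u)+n^{-j}F_j+F_j^- .
\end{equation}
For $j=1$, apply Lemma \ref{L2} to $\Phi(b[\lambda_1])$ and include $-n\epsilon s^{-2}\varrho$ in $F_1$. Given (\ref{ind}), set
\[
\lambda_{j+1}=\lambda_j-n^{-j}T\langle F_j\rangle/\partial_\lambda J(\lambda_j,\xi)\quad\text{on }\mathcal U.
\]
By Taylor's formula, $\Phi(b[\lambda_{j+1}])-\Phi(b[\lambda_j])=n^{-j}G_1+n^{-2j}G_2$ with $G_1,G_2\in\cS^{-2}$. The choice of $\lambda_{j+1}$ makes $\langle G_1+F_j\rangle=0$ where $\zeta=1$. Lemma \ref{L2}, applied to $G_1+F_j$, gives (\ref{ind}) for $j+1$, since $2j\ge j+1$.

Let $r_1=s^2b[\lambda_N]$. When Condition S holds, we also apply Lemma \ref{L3} to $F_N^-$. The outcome is
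\begin{equation}\label{step1}
\Phi(r_1/s^2)\sim s^{-2}\{\epsilon\varrho(u)+e(u,\xi)\}+F^-,\qquad
|e|+|\partial_ue|\le Cn^{-N}(1+u^2).
\end{equation}
Here $r_1$ and $e$ are smooth and even, $F^-\in\cS_-$, and {\it $F^-=0$ under Condition S}.

\medskip\noindent
{\bf Step 2: removal of the error for bounded $u$.}
Fix $\xi$. For a function $r(u)$ we have $s^2\Phi(r/s^2)=\cD(r)$, where
\[
\cD(r)=2\{u-\mu'(r)\}r'+2r-\Psi(r,u)^2-\tilde\kappa(r).
\]
We solve $\cD(r_1+\delta)=\cD(r_1)-e$ on $|u|\le3L$. On this interval $|e|+|\partial_ue|\le\epsilon_1:=Cn^{-N}$. The equation has the form
\begin{equation}\label{ode}
2G(u,\delta)\,\delta'=Y(u,\delta),
\end{equation}
where, with $r=r_1(u)+\delta$,
\[
G=u-\mu'(r),\qquad Y=-e+\cD(r_1)-2Gr_1'-2r+\Psi(r,u)^2+\tilde\kappa(r).
\]
For $|\delta|\le1/C$, property (b) and direct differentiation give
\begin{gather*}
0.9\le\partial_uG\le1.1,\qquad |\partial_\delta G|+|\partial_\delta Y|\le C,\qquad
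Y(u,0)=-e,\\
|\partial_uY|\le C(\epsilon_1+|\delta|),\qquad
\partial_\delta Y=2\mu''r_1'-2+\tilde\kappa'+2\Psi G .
\end{gather*}
Thus $G(\cdot,\delta)$ has a unique zero $u(\delta)$, with $|u(\delta)|\le L/2$ and $|u'(\delta)|\le C$. There is also a constant $\ell\in(0,1)$ such that $\partial_\delta Y\le-1/2$ whenever $|u-u(0)|\le2\ell$ and $|\delta|\le\ell$. It follows that $Y(u(\delta),\delta)$ is strictly decreasing on $[-4\epsilon_1,4\epsilon_1]$ and changes sign there. Let $\delta_*$ be its zero and put $u_*=u(\delta_*)$.

Choose $C_2$ with $|Y(u,\delta_*)|\le C_2\epsilon_1|u-u_*|$, and consider the cone
\[
0<|u-u_*|\le\ell,\qquad |\delta-\delta_*|\le4C_2\epsilon_1|u-u_*| .
\]
In this cone, $G/(u-u_*)\ge1/2$ and $|Y|\le C\epsilon_1|u-u_*|$. As $u$ moves away from $u_*$ in either direction, (\ref{ode}) becomes $d\delta/d|u-u_*|=Y/(2|G|)$. The right side is $O(\epsilon_1)$. It is negative on the upper edge of the cone and positive on the lower edge, so solutions stay in the cone. It is also decreasing in $\delta$, because
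\[
\partial_\delta(Y/|G|)\le(-1/2+C\epsilon_1)/|G|<0 .
\]
Hence the distance between two solutions does not increase. The solutions started at $(u_*\pm1/j,\delta_*)$ therefore converge as $j\to\infty$. Their limit, with $\delta(u_*)=\delta_*$, has Lipschitz constant $O(\epsilon_1)$ on $|u-u_*|\le\ell$ and solves (\ref{ode}) for $u\ne u_*$.

On the rest of $[-3L,3L]$ we have $|Y|\le\epsilon_1+C|\delta|$, and $|G|\ge\ell/2$ while $\delta$ is small. Gronwall's inequality extends the solution to the whole interval, with $|\delta|+|\delta'|\le Cn^{-N}$. The construction is Borel measurable in $\xi$ and commutes with $(u,\xi)\mapsto(-u,-\xi)$, so $\delta$ is even.

Now put
\[
r_2=r_1+\chi(3-|u|/L)\,\delta,\qquad W=\cD(r_2)-\cD(r_1)+e+\epsilon\varrho(u),
\]
with $W=0$ at $u=u_*$. For $|u|\le2L$ we have $W=\epsilon\varrho(u)$. For $|u|\ge2L$ we have $W=\epsilon u^2\{1+O(n^{-1/2})\}$. Thus $W$ is even, vanishes for $|u|\le L$, and satisfies $0\le W\le2\epsilon u^2$. By (\ref{Phi}) and (\ref{step1}),
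\begin{equation}\label{step2}
\cB(r_2/s^2)=E[s^{-2}W]+E[F^-]\quad\text{for all }A\ge0 .
\end{equation}

\medskip\noindent
{\bf Step 3: exact absorption of the surplus.}
Let $|u|>L$. By (\ref{L}), $|\partial_r\Psi|\ge|u|/2$ on $I_\xi$. For $|x|\le2\sqrt\epsilon\,|u|$ there is therefore a unique $r(x)\in I_\xi$ with
\[
\Psi(r(x),u)=\Psi(r_2,u)+x,
\]
and $|r(x)-r_2|\le4\sqrt\epsilon$. The function $f(x)=\tilde\kappa(r(x))$ has
\[
f''=\tilde\kappa''/(u-\mu')^2+\tilde\kappa'\mu''/(u-\mu')^3,
\]
so $|f''|\le1$ by (\ref{L}). Consequently $x^2+\{f(x)+f(-x)\}/2-f(0)$ is even in $x$, vanishes at $0$, and has second derivative at least $1$. There is thus a unique $\varsigma\in[0,\sqrt{2W}]$ with
\begin{equation}\label{noise}
\varsigma^2+\{f(\varsigma)+f(-\varsigma)\}/2-f(0)=W .
\end{equation}
Define $\hat r=r(\varsigma)$ for $|u|>L$. For $|u|\le L$, define $\varsigma=0$ and $\hat r=r_2$. The estimator is
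\[
\hat b=\hat r/s^2,\qquad \hat A_i=a(\hat b).
\]

The reflection $(u,\xi)\mapsto(-u,-\xi)$ changes the sign of $\Psi$, and so replaces $r(x)$ by $r(-x)$. Hence $\varsigma$ is even, and the even part of $\tilde\kappa(\hat r)$ is $\{f(\varsigma)+f(-\varsigma)\}/2$. We have $\psi(\hat b)=\psi(r_2/s^2)+\varsigma/s$, and both $\psi(r_2/s^2)$ and $\psi_A$ are odd. Their products with $\varsigma/s$ therefore have mean zero. Now (\ref{bias}), (\ref{noise}) and (\ref{step2}) give
\begin{equation}\label{final}
\cB(\hat b)=\cB(r_2/s^2)-E[s^{-2}W]=E[F^-]\quad\text{for all }A\ge0 .
\end{equation}

\subsection{Proof of parts (i)--(v)}
{\bf Part (ii).} Under Condition S we have $F^-=0$, so (\ref{final}) is (\ref{exact}). In general, $|F^-|\le C(1+w^2)1\{t\le-\sigma/2\}$. Hence
\[
|\cB(\hat b)|\le C(1+A)\,P(t\le-\sigma/2)^{1/2}.
\]
On this event, $|\xi|^2\le C_3$. Because the weights are Lipschitz, the event implies that
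\[
n^{-1}\sum_j\omega_j(x)(z_j^2-d_j)\le-\sigma/4
\]
for some $x$ in a fixed finite grid of $[0,C_3]$. For each $x$, the probability of this inequality decreases in $A$. At $A=0$ it is at most $e^{-n/C}$, by Chernoff's bound. For large $A$ we use instead $P(|\xi|^2\le C_3)\le\{eC_3/(A+D_L)\}^{n/2}$. Together these give $\sup_A|\cB(\hat b)|\le Ce^{-2\alpha_0m}$, with $\alpha_0>0$ free of $N$.

\medskip\noindent
{\bf Part (iii).} We have $1/(C_1s^2)\le\hat b\le1/\{\sigma(1+\eta/4)\}$. Thus $\sigma\eta/4\le\hat A_i\le Cs^2$, and $\hat M_i(\hat A_i)\ge g_{1i}(\sigma\eta/4)-C/m>0$.

\medskip\noindent
{\bf Part (v).} The bias of the EBLUP is $-D_i\sqrt{1-h_{ii}}\,E[\varsigma/s]$, and $\varsigma/s\le2\sqrt\epsilon\,|w|/s^2$. Since $E[w^2]\le C(1+A)$ and $E[s^{-4}]\le C(1+A)^{-2}$, this bias is $O(\sqrt\epsilon)$ uniformly in $A$.

\medskip\noindent
{\bf Parts (i) and (iv).} First let $10\eta D_U\le A\le N$. Write $O_*(\cdot)$ for a bound that holds in $L^q$ for every $q<\infty$. Then $Q=O_*(n^{-1})$ and $|\xi|^2=A+\bar d+O_*(n^{-1/2})$. Expanding the weights about $A+\bar d$ in $t-A=n^{-1}\sum_j\omega_j(|\xi|^2)(z_j^2-A-d_j)$ gives
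\[
t-A=\ell_A+O_*(n^{-1}),\qquad
\ell_A=\frac{\sum_j(A+d_j)^{-2}(z_j^2-A-d_j)}{\sum_j(A+d_j)^{-2}}=O_*(n^{-1/2}).
\]
By eigenvalue interlacing, $\sum_j(A+d_j)^{-2}=\tr V_A^{-2}+O(1)$. Hence $E[\ell_A^2]=2/\tr V_A^{-2}+O(n^{-2})$.

The event $\{t\ge A/2,\ Q\le\gamma\}$ fails with probability $O(n^{-q})$ for every $q$. On it, $\zeta=\pi=1$, and $b=\lambda_1/T$ solves $2b-b^2\{T+\nu(b)^2\}=\kappa(b)$. This gives $1/b=T+O(Q+s^2/n)$. All later corrections change $b$ by a factor $1+O(1/n)$, so $\hat A_i=t+O(Q+s^2/n)$ on the event. As $\hat A_i\le Cs^2$ everywhere,
\begin{equation}\label{lin}
\hat A_i-A=\ell_A+O_*(n^{-1}).
\end{equation}
This proves the second formula in (iv).

Next, $\partial_a\psi_a=-b_A\psi_A+O_*(n^{-1/2})$ at $a=A$, and $|\partial_a^2\psi_a|\le C(|w|+\sqrt Q)$ for all $a\ge0$. Therefore
\[
\psi(\hat b)-\psi_A=-b_A\psi_A\ell_A+O_*(n^{-1}).
\]
The variable $\psi_A$ is independent of $z$ and has variance $b_A=(A+D_i)^{-1}+O(n^{-1})$. So (\ref{mse}) yields
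\[
MSE_i[\hat A_i]=g_{1i}(A)+g_{2i}(A)+g_{3i}(A)+O(m^{-3/2}).
\]
The derivatives of $g_{2i}$ and $c_ig_{3i}$ are $O(m^{-1})$. Taylor's formula and (\ref{lin}) thus give
\[
E[\hat M_i(\hat A_i)]=g_{1i}(A)+g_{2i}(A)+\{c_i(A)-1\}g_{3i}(A)
+\frac{D_i^2\,E[\hat A_i-A]}{(A+D_i)^2}+O(m^{-3/2}).
\]
Equating the last two displays by part (ii) proves the first formula in (iv).

For the uniform statement in (i), part (ii) and (\ref{mse}) give, uniformly in $A\ge0$,
\[
0\le MSE_i[\hat A_i]-g_{1i}(A)-g_{2i}(A)=D_i^2(1-h_{ii})(b_A-E[\hat b])+O(n^{-1}).
\]
For $A>N$ the right side is at most $D_U^2/N+o(1)$. For $0\le A\le N$ we have $T=A+\sigma+o_p(1)$ and $Q=o_p(1)$ uniformly. Hence $\hat b=\pi(\tau,w/\sqrt T)/T+o_p(1)$. As $\hat b$ is bounded and $w\sim N(0,A+\sigma)$,
\[
E[\hat b]=E[\pi(1+A/\sigma,Z)]/(A+\sigma)+o(1).
\]
By Lemma \ref{L4}, the upper limit in $m$ of the supremum in (i) is therefore at most a number $\varepsilon_N$, where $\varepsilon_N\to0$ as $N\to\infty$.

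\medskip\noindent
{\bf Choice of $N$.} Choose $m_3<m_4<\cdots$ so that, for $m\ge m_N$, the construction with index $N$ is valid, satisfies (ii) and (iii), and obeys three bounds:
\begin{itemize}
\item the remainders in (i) and (iv) are at most $1/(Nm)$ for $10D_U/N\le A\le N$;
\item the supremum in (i) is at most $\varepsilon_N+1/N$;
\item the supremum in (v) is at most $m^{-(N-1)/2}$.
\end{itemize}
Use index $N$ for $m_N\le m<m_{N+1}$, and put $m_0=m_3$. All parts of the theorem follow. \qed

\section{Proofs of Theorems \ref{bal} and \ref{imp}}
\subsection{Proof of Theorem \ref{bal}}
Here $\rho=0$, $\sigma=d$ and $b=1/(\hat A_i+d)$. With $v=A+d$, the ratio $S/v$ is chi-squared on $k$ degrees of freedom. The variable $U=U_i=kw^2/S$ is independent of $S$, with $U/k\sim{\rm Beta}(1/2,(k-1)/2)$ and $E[U]=1$. Let $E_U$ denote expectation over $U$, and put $\bar b(S)=E_U[bU]$.

If $\bar b$ is locally Lipschitz and $\bar b$ and $S\bar b'$ are bounded, then $E[S\bar b]/v=E[k\bar b+2S\bar b']$. By (\ref{bias}), equation (\ref{exact}) then follows from
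\begin{equation}\label{balode}
4S\bar b'(S)/k=E_U[b-2bU+Sb^2U/k]\quad\text{for almost all }S.
\end{equation}
The function $b=(k-4)/S$ solves (\ref{balode}). We construct a second solution for small $S$ and join the two.

Let $\alpha=\inf_{k\ge5}E[(1-2U)_+]$. It lies in $(0,1]$, because $U$ converges in law to a chi-squared variable on one degree of freedom. Put $\varepsilon=\alpha/3$ and $b_*=1/\{d(1+1/k)\}$. For $u\in[1/2,k]$, consider
\[
b=b_*\ \text{ if }U\le u,\qquad b=\varepsilon b_*\ \text{ if }U>u .
\]
Then $\bar b$ is strictly increasing in $u$. Since $dP(U\le u)=u^{-1}dE[U;U\le u]$, the right side of (\ref{balode}) is a locally Lipschitz function of $(S,\bar b)$. At $u=1/2$ it is at least $b_*\{(1-\varepsilon)\alpha-\varepsilon\}>0$. At $u=k$ it equals $b_*(Sb_*/k-1)$, which is negative for $S<k/b_*$. The solutions started from $u=1/2$ at $S=1/j$ therefore exist up to $S=k/b_*$. They increase with $j$ to a solution on $(0,k/b_*]$. We continue this solution until $\bar b$ reaches $b_*$.

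For $x=Sb_*/k\ge1$, the right side of (\ref{balode}) divided by $b_*$ equals
\[
(1-\varepsilon)E[(1-\varepsilon)U-1;\,U>u]+(x-1)E_U[(b/b_*)^2U].
\]
We have
\[
E[U\mid U>u]\ge E[U\mid U>1/2]\ge1+E[1-U;\,U\le1/2]\ge1+\alpha,
\]
and $(1-\varepsilon)(1+\alpha)\ge1$. The first term is thus nonnegative, and the second is at least $\varepsilon^2(x-1)$. So $d(\bar b/b_*)/dx\ge k\varepsilon^2(x-1)/(4x)$, and $\bar b$ reaches $b_*$ at some $x\in[1,1+Ck^{-1/2}]$. At that point $S\bar b\ge k$, whereas $S\bar b\to0$ as $S\to0$.

Let $S_0$ be the first point at which $S\bar b=k-4$. Use the two-valued rule for $S\le S_0$, and $b=(k-4)/S$ afterwards. Then $\bar b$ is continuous, (\ref{balode}) holds, and $0<b\le b_*<1/d$. This proves positivity and (\ref{exact}), with $A_-=d/k$ and $A_+=1/(\varepsilon b_*)-d$.

The estimator is even, so its EBLUP is unbiased. For fixed $A>0$, the probability of $S\le S_0$ is exponentially small. Hence (\ref{lin}) holds, and second-order efficiency follows as in Appendix B.4. \qed

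\subsection{Proof of Theorem \ref{imp}}
In case (i), $\rho=0$ and every $d_j$ equals $\sigma$. In case (ii) with $x_i=0$, we have $k_0=e_i$. In case (ii) with $D_j=d$ for $j\ne i$, we have $D=dI-(d-D_i)e_ie_i'$. Both forms of (ii) give $\rho=0$ and $\sigma<d_j$ for all $j$.

Put $v=A+\sigma$ and $b=1/(\hat A+\sigma)\in(0,1/\sigma]$. Let $(k,W)=(m-p,\,S/(m-p))$ in case (i), and $(k,W)=(1,w^2)$ in case (ii). By (\ref{bias}),
\[
\cB(b)=E_v[2bW/v-b^2W-\kappa(b)].
\]
The normal law of $(w,z)$ is well defined for every $v>0$, and this expression is real analytic in $v$. If it vanishes on an interval, it therefore vanishes for all $v>0$. Suppose that it does.

Let $\varphi(v)=E_v[b]>0$. Since $\kappa(b)\le b\le1/\sigma$, we get $(2-v/\sigma)E_v[bW/v]\le\varphi$. Thus $E_v[bW/v]\le2\varphi/3$ for $v\le\sigma/2$. For such $v$,
\[
\varphi'=\frac{k}{2v}\{E_v[bW/v]-\varphi\}+E_v[b\,\dot\ell]
\le-\frac{\varphi}{6v}+E_v[b\,\dot\ell].
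\]
Here $\dot\ell=0$ in case (i), and in case (ii) $\dot\ell$ is the score of $z$ with respect to $v$. In case (ii) the variances of the $z_j$ stay away from zero. So, in both cases, $E_v[e^{\lambda\dot\ell}]\le C$ on $0<v\le\sigma/2$ for some $\lambda>0$, with constants that may now depend on the design. Jensen's inequality under the density $b/\varphi$ gives
\[
\lambda E_v[b\,\dot\ell]/\varphi\le\log\{C/(\sigma\varphi)\}.
\]
Hence $f=1-\log(\sigma\varphi)\ge1$ satisfies $f'\ge1/(6v)-Cf$, and so $(e^{Cv}f)'\ge1/(6v)$. Integrating over $[v,\sigma/2]$ and letting $v\to0$ gives $f(\sigma/2)=\infty$. This contradicts $\varphi>0$. \qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\small
\item Das, K., Jiang, J. and Rao, J. N. K. (2004). Mean squared error of empirical predictor. {\it Ann. Statist.} 32, 818--840.
\item Datta, G. S., Kubokawa, T., Molina, I. and Rao, J. N. K. (2011). Estimation of mean squared error of model-based small area estimators. {\it TEST} 20, 367--388.
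\item Datta, G. S. and Lahiri, P. (2000). A unified measure of uncertainty of estimated best linear unbiased predictors in small area estimation problems. {\it Statist. Sinica} 10, 613--627.
\item Efron, B. and Morris, C. (1972). Limiting the risk of Bayes and empirical Bayes estimators, Part II. {\it J. Amer. Statist. Assoc.} 67, 130--139.
\item Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places. {\it J. Amer. Statist. Assoc.} 74, 269--277.
\item Hall, P. and Maiti, T. (2006). On parametric bootstrap methods for small area prediction. {\it J. R. Statist. Soc. B} 68, 221--238.
\item Hirose, M. Y. (2016). Second-order unbiased naive estimator of mean squared error for EBLUP in small-area estimation. arXiv:1612.04025.
\item Hirose, M. Y. (2019). A class of general adjusted maximum likelihood methods for desirable mean squared error estimation of EBLUP under the Fay--Herriot small area model. {\it J. Statist. Plann. Inference} 199.
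\item Hirose, M. Y. and Lahiri, P. (2018). Estimating variance of random effects to solve multiple problems simultaneously. {\it Ann. Statist.} 46, 1721--1741.
\item Kackar, R. N. and Harville, D. A. (1984). Approximations for standard errors of estimators of fixed and random effects in mixed linear models. {\it J. Amer. Statist. Assoc.} 79, 853--862.
\item Lahiri, S. N., Maiti, T., Katzoff, M. and Parsons, V. (2007). Resampling-based empirical prediction: an application to small area estimation. {\it Biometrika} 94, 469--485.
\item Li, H. and Lahiri, P. (2010). An adjusted maximum likelihood method for solving small area estimation problems. {\it J. Multivariate Anal.} 101, 882--892.
\item Nash, J. (1954). $C^1$ isometric imbeddings. {\it Ann. of Math.} 60, 383--396.
\item Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. {\it J. Amer. Statist. Assoc.} 85, 163--171.
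\item Rao, J. N. K. and Rao, J. S. (2026). Inferential issues in model-based small area estimation: some history and selective recent advances. arXiv:2611.04281.
\item Rao, J. N. K., Rubin-Bleuer, S. and Estevao, V. M. (2018). Measuring uncertainty associated with model-based small area estimators. {\it Survey Methodology} 44.
\item Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. {\it Proc. Sixth Berkeley Symp.} 2, 583--602.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.} 9, 1135--1151.
\item Yoshimori, M. and Lahiri, P. (2014). A new adjusted maximum likelihood method for the Fay--Herriot small area model. {\it J. Multivariate Anal.} 124, 281--294.
\end{list}

\end{document}
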